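# A Short Convergence Proof for a Projected Neural Network in Sparse Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Qin and Bian introduced a projected neural network for ℓ₀-regularized problems with a nonsmooth convex loss and box constraints. Their main theorem says that the accumulation points of a trajectory are critical for the capped-ℓ₁ relaxation and share one support. We derive these two assertions, independently of each other, from the projection inequality and the gradient inequality for convex functions. Criticality follows from one passage to the limit in an inequality between function values. The common support follows from the sign of one coordinate of the velocity. The proof needs no lower bound property of critical points, no bound on the velocity and no gradient consistency of the smoothed loss. It also covers unbounded boxes.**

***Index Terms*—sparse optimization, projected neural network, smoothing, critical point, support identification.**

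## I. Introduction

Many models for sparse regression and feature selection have the form

$$\min_{x\in\mathcal X}\ l(x)+\lambda\|x\|_0,\qquad \mathcal X=\{x\in\mathbb R^n: b\le x\le u\}. \tag{1}$$

Here $l:\mathbb R^n\to\mathbb R$ is convex, $\lambda>0$, and $\|x\|_0$ counts the nonzero entries of $x$. The bounds satisfy $b\le\mathbf 0\le u$ and may be infinite. Bian and Chen [2] showed that the capped-ℓ₁ penalty with a small cap gives an exact continuous relaxation of (1). Li, Qin and Bian [1] designed a network for this relaxation. They proved that all accumulation points of a trajectory are critical and have the same support [1, Theorem 4.2]. This paper gives a simpler proof of that theorem.

In [1], criticality comes from an energy estimate followed by two nested arguments by contradiction. These use the distance to the critical set, a uniform bound on the velocity and the convergence of smoothed gradients to subgradients. The common support is then deduced from criticality, a lower bound for the nonzero entries of critical points and a decay estimate for small coordinates. The proof treats $\mathcal X$ as bounded, although the model allows infinite bounds.

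The criticality result is also announced in the abstract of the journal article [3], whose full text we have not seen. Li and Bian [4] obtained a common support for a related network with a smooth loss. Their smoothing parameter has a positive limit, so the velocity is Lipschitz and Barbalat's lemma applies. That Lipschitz estimate is lost when the parameter tends to zero, as it does here.

Our proof makes two changes. First, we keep the whole dissipation rate of the energy instead of replacing it by the squared speed. This rate bounds the error in the variational inequality that characterizes critical points, so the gradients of the smoothed loss never have to be bounded or passed to a limit. Second, we show that the support assertion needs only a sign. Criticality, the lower bound and the decay estimate all drop out of its proof.

The individual tools are known:

- Testing the projection inequality along a trajectory is classical [5], as is combining convexity with a uniform smoothing error [6].
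- The energy is the one used in [1], following [2].
- Choosing times of small speed near an accumulation point is a standard device. See [7, Theorem 4.2] for an autonomous system.
- That the penalty dominates the loss on small coordinates underlies [1], [2] and the recent iterative method in [8].

Section II collects the preliminaries and Section III describes the network. Section IV states the results, Section V shows that the condition on the cap is sharp, and Section VI concludes. The proofs for Section IV are in Section VII. No result of [1] is used.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $e_i$ is the $i$th unit vector, $s_+=\max\{s,0\}$ and $\mathcal A(x)=\{i:x_i\ne0\}$. We write $P_{\mathcal X}$ for the projection onto $\mathcal X$ and $\partial$ for the Clarke subdifferential. The normal cone is $N_{\mathcal X}(x)=\{\eta:\langle\eta,y-x\rangle\le0\ \ \forall y\in\mathcal X\}$.

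## II. Preliminary Results

### A. Two standard facts

Projection onto a box acts on each coordinate separately. Hence $z=P_{\mathcal X}(w)$ satisfies

$$(z_i-w_i)(y_i-z_i)\ge0\qquad\text{for all } y\in\mathcal X \text{ and all } i. \tag{2}$$

*Proposition 2.1:* Let $h$ be a real function on an interval, and suppose that $\limsup_{s\to t}\frac{h(s)-h(t)}{s-t}\le0$ at every $t$. Then $h$ is nonincreasing and differentiable almost everywhere, and $\int_s^t(-h')\le h(s)-h(t)$ for $s<t$.

Indeed, if a chord had slope $c>0$, repeated bisection would give nested intervals with chord slopes at least $c$. Splitting them at their common point contradicts the hypothesis there. The rest is Lebesgue's theorem on monotone functions [9, Section 6.2].

### B. Continuous relaxation of (1)

For $\nu>0$, the relaxed problem is

$$\min_{x\in\mathcal X}\ l(x)+\lambda p(x),\qquad p(x)=\sum_{i=1}^n\phi(x_i),\quad \phi(s)=\min\{|s|/\nu,1\}. \tag{3}$$

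We have $\partial p(x)=\prod_i\partial\phi(x_i)$, where $\partial\phi(0)=[-1/\nu,1/\nu]$, $\partial\phi(\pm\nu)=\pm[0,1/\nu]$, and $\partial\phi(s)=\{\phi'(s)\}$ elsewhere.

*Definition 2.1:* A point $x^*\in\mathcal X$ is *critical* for (3) if $\mathbf 0\in\partial l(x^*)+\lambda\partial p(x^*)+N_{\mathcal X}(x^*)$.

A finite convex function $F$ attains its minimum over $\mathcal X$ at $x^*$ exactly when $\mathbf 0\in\partial F(x^*)+N_{\mathcal X}(x^*)$ [10, Theorem 27.4]. So $x^*\in\mathcal X$ is critical if and only if some $q^*\in\partial p(x^*)$ satisfies

$$l(y)-l(x^*)+\lambda\langle q^*,y-x^*\rangle\ge0\qquad\text{for all }y\in\mathcal X. \tag{4}$$

For the assertion about supports we assume that

$$l\text{ is $L$-Lipschitz on }\mathcal X\quad\text{and}\quad \nu L<\lambda. \tag{5}$$

This condition is introduced in [1, Proposition 2.2] and used in the proof of [1, Theorem 4.2]. There $\nu$ must also be smaller than every nonzero $|b_i|$ and $u_i$, which we do not require.

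## III. The Neural Network

### A. Smoothing approximations

Let $\tilde l(\cdot,\mu)$ be convex and differentiable on $\mathcal X$ for each $\mu\in(0,1]$. For $x\in\mathcal X$, assume that

$$|\tilde l(x,\mu_1)-\tilde l(x,\mu_2)|\le\kappa|\mu_1-\mu_2|,\qquad \lim_{\mu\downarrow0}\tilde l(x,\mu)=l(x), \tag{6}$$

with a constant $\kappa>0$. In particular, $|\tilde l(x,\mu)-l(x)|\le\kappa\mu$. These properties are among those in [1, Definition 3.1 and (10)].

Fix $a>0$ and let $a\mu<\nu$. The smoothed penalty is $\tilde p(x,\mu)=\sum_i\theta(x_i,\mu)$, where

$$\nu\theta(s,\mu)=\min\{|s|,\nu\}+\int_{|s|}^{\infty}\Big(1-\frac r{a\mu}\Big)_+dr+\int_0^{(|s|-\nu)_+}\Big(1-\frac r\mu\Big)_+dr. \tag{7}$$

Evaluating the integrals gives the four-case formula [1, (14)]. The form (7) shows at once that $\theta$ is nonnegative and nondecreasing in $\mu$. Its derivative in $s$ is

$$\theta_s'(s,\mu)=\frac{\operatorname{sign}(s)}{\nu}\min\Big\{\frac{|s|}{a\mu},\ 1,\ \frac{(\nu+\mu-|s|)_+}{\mu}\Big\}. \tag{8}$$

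Consequently,

$$z_k\to z,\ \ \mu_k\to0\quad\Longrightarrow\quad\text{a subsequence of }\nabla_x\tilde p(z_k,\mu_k)\text{ converges to a point of }\partial p(z). \tag{9}$$

To see this, note that every component lies in $[-1/\nu,1/\nu]$. This gives a convergent subsequence and settles the case $z_i=0$. If $|z_i|=\nu$, the $i$th component eventually lies in $\operatorname{sign}(z_i)[0,1/\nu]$. In all other cases it eventually equals $\phi'(z_i)$.

### B. Network model

Put

$$H(x,\mu)=\tilde l(x,\mu)+\kappa\mu+\lambda\tilde p(x,\mu).$$

By (6) and (7), for $x\in\mathcal X$ the function $H(x,\cdot)$ is nondecreasing and $H(x,\mu)\ge l(x)$.

Let $\mu:[0,\infty)\to(0,1]$ be nonincreasing with limit $0$, and let $a\mu(0)<\nu$ so that $\tilde p$ is defined. The network of [1] is

$$\dot x(t)=-x(t)+P_{\mathcal X}\big[x(t)-\nabla_xH(x(t),\mu(t))\big],\qquad x(0)=x_0\in\mathcal X. \tag{10}$$

In [1] the right-hand side is taken to be continuous, so solutions are $C^1$. We work with $C^1$ solutions as well. Remark 7.1 removes this restriction.

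## IV. Convergence Analysis of Network (10)

Along a solution, write

$$g(t)=\nabla_xH(x(t),\mu(t)),\qquad q(t)=\nabla_x\tilde p(x(t),\mu(t)),\qquad d(t)=-\langle g(t),\dot x(t)\rangle.$$

The quantity $d$ is the dissipation rate mentioned in the Introduction. We omit the argument $t$ when it is clear.

*Proposition 4.1:* Every solution of (10) stays in $\mathcal X$. At every time,

$$g_i\dot x_i\le-\dot x_i^2\quad\text{for all } i,\qquad\text{and hence}\quad\|\dot x\|^2\le d. \tag{11}$$

Moreover, for all $y\in\mathcal X$,

$$-d-\sqrt d\,\|y-x\|\ \le\ \langle g,y-x\rangle\ \le\ l(y)-l(x)+\lambda\langle q,y-x\rangle+2\kappa\mu. \tag{12}$$

The outer terms of (12) reduce to (4) when $d$ and $\mu$ vanish. The second inequality, with $y=x-x_ie_i$, determines the sign of $g_i$ on small coordinates. These two observations give the two parts of the main theorem, which contains [1, Theorem 4.2].

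***Theorem 4.1:*** Let $x:[0,\infty)\to\mathbb R^n$ be a solution of (10).

(i) Every accumulation point of $x(t)$ as $t\to\infty$ is a critical point of (3).

(ii) Assume (5). If some accumulation point has $i$th coordinate zero, then $x_i(t)\to0$. In particular, $\mathcal A(x^*)=\mathcal A(\hat x)$ for any two accumulation points $x^*$ and $\hat x$.

*Remark 4.1:* The lower bound property of [1] is not needed, but it follows directly from (4) and (5). If a critical point had $0<|x_i^*|<\nu$, then $y=x^*-x_i^*e_i$ in (4) would give $(L-\lambda/\nu)|x_i^*|\ge0$, which is false.

Theorem 4.1 holds for every global solution, so its proof does not involve existence or uniqueness. For completeness, we record both under the regularity used in the proof of [1, Theorem 4.1].

*Proposition 4.2:* If the right-hand side of (10) is continuous on $\mathcal X\times[0,\infty)$, then (10) has a solution on $[0,\infty)$. It is unique if $\nabla_x\tilde l(\cdot,\mu)$ is locally Lipschitz on $\mathcal X$, uniformly for $\mu$ in compact subsets of $(0,1]$.

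## V. An Example

The strict inequality in (5) cannot be weakened.

*Example 5.1:* Take $n=1$, $\mathcal X=[-2,2]$, $\lambda=\nu=a=1$ and $l(x)=-x$, so that $\nu L=\lambda$. Set

$$\mu(t)=\frac1{t+4},\qquad h(\mu)=-\mu^2-\frac\mu2\sin(2\ln\mu),\qquad \tilde l(x,\mu)=-x-h(\mu)x.$$

Since $|h'|\le4$ on $(0,1]$ and $h(0+)=0$, condition (6) holds with $\kappa=8$. The function

$$x(t)=\mu(t)+\tfrac12\sin^2(\ln\mu(t))$$

lies in $[\mu(t),3/4]$ and satisfies $\dot x=h(\mu)$. By (8) we have $g=-h(\mu)$, and $x-g\in\mathcal X$. Thus $x$ solves (10). Its accumulation points fill $[0,1/2]$, so they do not share a support.

## VI. Conclusions

The convergence theorem of Li, Qin and Bian follows from (11) and (12). Criticality is obtained by evaluating (12) at times of small dissipation, and it holds for every cap $\nu$. The common support is obtained by testing (12) at a point with one coordinate deleted, and it holds under the sharp condition $\nu L<\lambda$. Neither argument requires a bounded box or a bounded trajectory.

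## VII. Appendix

### A. Proof of Proposition 4.1

By (10), $x+\dot x=P_{\mathcal X}(x-g)\in\mathcal X$. For finite bounds, $e^t(x_i-b_i)$ and $e^t(u_i-x_i)$ therefore have nonnegative derivatives. They are nonnegative at $t=0$, so $x(t)\in\mathcal X$.

For $y\in\mathcal X$, inequality (2) reads

$$(g_i+\dot x_i)(y_i-x_i-\dot x_i)\ge0.$$

Taking $y=x$ gives (11). Summing over $i$ for general $y$ gives

$$\langle g,y-x\rangle\ge-d-\langle\dot x,y-x\rangle+\|\dot x\|^2\ge-d-\sqrt d\,\|y-x\|.$$

The second inequality in (12) follows from convexity and (6):

$$\langle g-\lambda q,y-x\rangle\le\tilde l(y,\mu)-\tilde l(x,\mu)\le l(y)-l(x)+2\kappa\mu.\qquad\blacksquare$$

### B. Proof of Theorem 4.1

(i) Let $E(t)=H(x(t),\mu(t))$. Since $H(x,\cdot)$ is nondecreasing and $\mu$ is nonincreasing, for $s$ on either side of $t$ we have

$$\frac{E(s)-E(t)}{s-t}\le\frac{H(x(s),\mu(t))-H(x(t),\mu(t))}{s-t}. \tag{13}$$

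The right side tends to $-d(t)\le0$ as $s\to t$. By Proposition 2.1 and (11), $E$ is nonincreasing and $\|\dot x\|^2\le d\le-E'$ almost everywhere.

Let $t_k\to\infty$ and $x(t_k)\to x^*$, so that $x^*\in\mathcal X$. Because $E(t_k)\ge l(x(t_k))\to l(x^*)$, the function $E$ has a finite limit. Therefore

$$\int_{t_k}^{t_k+1}(-E')\,dt\le\delta_k:=E(t_k)-E(t_k+1)\to0.$$

Choose $s_k\in[t_k,t_k+1]$ with $d(s_k)\le-E'(s_k)\le\delta_k$. By the Cauchy–Schwarz inequality,

$$\|x(s_k)-x(t_k)\|^2\le\int_{t_k}^{t_k+1}\|\dot x\|^2dt\le\delta_k,$$

so $x(s_k)\to x^*$. By (9), $q(s_k)\to q^*\in\partial p(x^*)$ along a subsequence. For each fixed $y\in\mathcal X$, evaluate the outer terms of (12) at $t=s_k$ and pass to the limit along this subsequence. The result is (4), so $x^*$ is critical.

(ii) The point $y=x-x_ie_i$ lies in $\mathcal X$ because $b\le\mathbf 0\le u$. With this $y$, the second inequality in (12), together with (5) and (8), gives

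$$x_ig_i\ge(\lambda/\nu-L)|x_i|-2\kappa\mu\qquad\text{whenever }a\mu\le|x_i|\le\nu. \tag{14}$$

Fix $r\in(0,\nu)$. Since $0$ is an accumulation value of $x_i(t)$ and $\mu(t)\to0$, there is a time $T$ with

$$|x_i(T)|<r,\qquad a\mu(T)<r,\qquad 2\kappa\mu(T)<(\lambda/\nu-L)r.$$

If $t\ge T$ and $r<|x_i(t)|<\nu$, then $x_ig_i>0$ by (14), and so $x_i\dot x_i\le0$ by (11). Thus, after time $T$, the continuous function $|x_i|$ is nonincreasing while it lies in $(r,\nu)$, and it cannot enter that interval from below. Hence $|x_i(t)|\le r$ for all $t\ge T$.

As $r$ was arbitrary, $x_i(t)\to0$. A coordinate that vanishes at one accumulation point therefore vanishes at all of them. $\blacksquare$

*Remark 7.1:* The theorem also holds when $x$ is only locally absolutely continuous and satisfies (10) outside a null set $Z$. Then (11) and (12) hold off $Z$, and we choose $s_k\notin Z$. Only the monotonicity of $E$ needs a further argument, which is a classical device from real analysis.

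Take relatively open sets $G_j\supseteq Z$ in $[0,\infty)$ with $\int_{G_j}\|\dot x\|\le2^{-j}$, and define the nondecreasing function $w(t)=\sum_{j\ge1}\int_{G_j\cap[0,t]}\|\dot x\|$. For $t\in Z$ and any $m$, we have $|w(s)-w(t)|\ge m\|x(s)-x(t)\|$ when $s$ is near $t$. The numerator on the right of (13) is $O(\|x(s)-x(t)\|)$. So $E-\varepsilon w$ satisfies the hypothesis of Proposition 2.1 at every point, for each $\varepsilon>0$. Letting $\varepsilon\downarrow0$ shows that $E$ is nonincreasing.

### C. Proof of Proposition 4.2

Extend (10) to $\mathbb R^n$ by replacing $x$ with $P_{\mathcal X}(x)$ inside the square brackets. Peano's theorem gives a solution on a maximal interval $[0,T)$. It satisfies $x+\dot x\in\mathcal X$, so it stays in $\mathcal X$ as in Section VII-A and solves (10).

Let $c$ be the norm of a subgradient of $l$ at $x_0$. The bounds $\|\dot x\|^2\le-E'$ and $E\ge l(x)$ hold on $[0,T)$ as above, and they give

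$$\|x(t)-x_0\|^2\le t\big(E(0)-E(t)\big)\le t\big(E(0)-l(x_0)+c\|x(t)-x_0\|\big).$$

If $T$ were finite, $x$ would be bounded and could be continued. Hence $T=\infty$.

Under the additional hypothesis, (8) and the nonexpansiveness of $P_{\mathcal X}$ make the right-hand side of (10) locally Lipschitz in $x$, uniformly on bounded time intervals. Gronwall's inequality then gives uniqueness. $\blacksquare$
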